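# Nearly sharp thresholds for declaring infeasibility in randomly perturbed conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Stopping criteria based on the approximate Farkas theorem declare a problem infeasible once every feasible solution is known to have norm at least $\rho$. Pólik and Terlaky asked how large $\rho$ has to be. We study this question for primal infeasibility and the Euclidean norm, when each entry of the constraint matrix carries independent Gaussian noise of variance $\sigma^2$. For $n$ variables and right-hand side $b$, a theorem of Ball bounds the probability of a wrong verdict by $4n^{1/4}\|b\|/(\sigma\rho)$. We show that this is optimal up to a factor $n^{o(1)}$, already for linear optimization. In particular, we construct systems $Ax=b$, $x\ge0$ that, with probability tending to one, are feasible but have no solution of norm below $n^{1/4-o(1)}\|b\|/\sigma$. For the self-dual criterion, this dependence on $n$ is needed if the threshold must be safe for all objectives. It disappears if the objective and the starting point are fixed in advance and the dual multipliers start at zero. The construction also shows that the largest Gaussian surface area of a polytope with $n$ vertices is $n^{1/4-o(1)}$.

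**Keywords** approximate Farkas theorem · stopping criteria · smoothed analysis · Gaussian surface area

**Mathematics Subject Classification** 90C51, 90C05, 52A40, 60D05

## 1 Introduction

When a solver reports infeasibility, it has usually proved only that there is no solution of moderate size. If its idea of moderate is too strict, then a feasible model gets rejected. It is therefore important to know where the threshold can safely be put.

This paper determines the threshold, up to a factor $n^{o(1)}$, for problems with a randomly perturbed constraint matrix. We begin with the setting and the known results.

Let $\mathcal K\subset\mathbb R^n$ be a closed, convex, pointed, solid cone with dual cone $\mathcal K^*$. Let $A\in\mathbb R^{m\times n}$, $m\le n$ and $b\neq0$, and consider the problem

$$\min\{c^Tx:\ Ax=b,\ x\in\mathcal K\}.\tag{P}$$

All norms are Euclidean. We write $\alpha_x$ for the smallest norm of a feasible solution, with $\alpha_x=\infty$ if there is none. The following is due to Todd and Ye [13] in the linear case. The conic version is given by Pólik and Terlaky [9, Thm. 2.1], who credit an idea of Sturm.

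**Theorem 1.1 (Approximate Farkas theorem)** *We have* $1/\alpha_x=\inf\{\|u\|:\ u-A^Ty\in\mathcal K^*,\ b^Ty=1\}$.

Our proofs use only the easy half: if $(y,u)$ is such a pair and $x$ is feasible, then

$$1=x^TA^Ty\le x^Tu\le\|x\|\,\|u\|.\tag{1.1}$$

A stopping criterion with threshold $\rho$ accepts a pair with $\|u\|\le1/\rho$ as evidence of infeasibility. The verdict can be wrong only if $\rho\le\alpha_x<\infty$, and a misleading pair exists whenever $\rho<\alpha_x<\infty$.

How to choose $\rho$ is left open in [9, §4.1]. No threshold works for all real data, and even semidefinite problems with small integer data can require a doubly exponential one, see [8]. We therefore use the smoothed model of Spielman and Teng [12]:

$$A=\bar A+\sigma G.\tag{1.2}$$

Here $\bar A$ and $b$ are arbitrary, $\sigma>0$, and $G$ has independent standard normal entries. Feasibility always refers to the perturbed problem. The scale-free form of the threshold is

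$$r=\sigma\rho/\|b\|.$$

The Gaussian surface area $\operatorname{GSA}(Q)$ of a full-dimensional convex set $Q$ is the integral of the standard normal density over its boundary. The first statement below is due to Ball [2]. The second follows by integrating over parallel sets, see [3, Lemmas 2.1.7 and 2.1.8].

**Theorem 1.2 (Ball's bound)** *Every full-dimensional convex set in $\mathbb R^n$ has Gaussian surface area at most $4n^{1/4}$. If $Q\subset\mathbb R^n$ is closed and convex, and $a$ is Gaussian with any mean and identity covariance, then*
$$\Pr(0<\operatorname{dist}(a,Q)\le\varepsilon)\le4n^{1/4}\varepsilon.$$

Dunagan, Spielman and Teng [3] used this bound in their smoothed analysis of condition numbers. Nazarov [7] proved that its order is attained, but by random polytopes with $e^{\Theta(\sqrt n)}$ facets. For sets with a short description, the known values are much smaller. A polytope with $n$ facets has Gaussian surface area $O(\sqrt{\log n})$, by another result of Nazarov, see [5]. Arunachalam, Regev and Yao [1] obtained the order $n^{1/6}$ for random spectrahedra given by $n\times n$ matrices. One might thus hope that the exponent $1/4$ can be lowered for linear optimization. We prove that it cannot.

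## 2 The size of the smallest solution

The upper bound is a short combination of known ideas. We rotate the right-hand side as in [11], and then apply the single-constraint estimate of [3].

**Theorem 2.1 (Upper bound, any cone)** *In model* (1.2) *we have* $\Pr(\rho\le\alpha_x<\infty)\le4n^{1/4}/r$.

*Proof* Replace $(A,b)$ by $(UA/\sigma,Ub/\|b\|)$ for a suitable orthogonal matrix $U$. We may then assume that $\sigma=1$, $b=e_1$ and $\rho=r$. Let $a^T$ be the first row of $A$. Let $C$ be the cone of those $x\in\mathcal K$ that are orthogonal to the other rows, and let $C^\circ=-C^*$ be its polar. The feasible solutions are the points $x\in C$ with $a^Tx=1$. Hence, by Moreau's decomposition,

$$1/\alpha_x=\max\{a^Tx:\ x\in C,\ \|x\|\le1\}=\operatorname{dist}(a,C^\circ).\tag{2.1}$$

Since $a$ is independent of $C$, we can condition on $C$ and apply Theorem 1.2. □

Our main result is a nearly matching lower bound for the nonnegative orthant. Put

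$$\psi(n)=n^{1/4-6/\ln\ln n}.$$

**Theorem 2.2 (Lower bound, linear case)** *There are an integer $n_0$ and positive numbers $\delta_n\to0$ with the following property. Let $n\ge n_0$, $\mathcal K=\mathbb R^n_+$, $\sigma>0$ and $r=\sigma\rho\ge1$. Then there are $m\le n$, a unit vector $b\in\mathbb R^m$ and a matrix $\bar A$ with $|\bar A_{ij}|\le\sigma n^{13}r^2$ such that*

$$\Pr(\rho<\alpha_x<\infty)\ \ge\ (1-\delta_n)\min\{1,\ \psi(n)/r\}.\tag{2.2}$$

In view of (2.1), we need a convex set that a Gaussian vector misses, but only narrowly. We obtain it from a sublevel set of a convex function that is steep and yet almost constant on Gaussian inputs.

### 2.1 A steep function with small fluctuations

A standard Gumbel variable $\gamma$ has distribution function $\exp(-e^{-x})$ and density $p(x)=\exp(-x-e^{-x})$. We need three facts about it.

- **(G1)** If the $\gamma_j$ are independent copies of $\gamma$ and the $a_j$ are constants, then $\max_j(a_j+\gamma_j)$ has the law of $\ln\sum_je^{a_j}+\gamma$. This follows by multiplying distribution functions.
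- **(G2)** We have $p(x-d)\le e^dp(x)$ for $d\ge0$.
- **(G3)** We have $\mathbb Ee^{|\gamma|/2}\le\Gamma(1/2)+\Gamma(3/2)<e$.

Fact (G1) is the classical Gumbel-max identity, see, e.g., [4]. We apply it on a tree with a different scale at each level, in the spirit of Ruelle's cascades [10]. Approaching an extremal exponent by composing a gadget with itself is an idea known from Boolean functions, see [6].

Fix integers $k\ge320$ and $h\ge1$, and let $q=k^h$. Take the complete rooted tree of height $h$ in which each inner node has $k^2$ children, divided into $k$ groups of size $k$. The leaves have height $0$, and the root is denoted by $o$. A *transversal* of an inner node is a set of $k$ of its children, one from each group.

**Definition 2.1** Given a number $g_\ell$ for each leaf $\ell$ and an *offset* $\xi_J$ for each transversal $J$, define

$$f_\ell=g_\ell,\qquad f_v=\max_{J\text{ transversal of }v}\Big(\xi_J+\sum_{j\in J}f_j\Big),\qquad f=f_o.$$

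For fixed offsets, each $f_v$ is a convex, nondecreasing function of $g$.

It helps to unfold the recursion. A *selection* at a leaf is the leaf itself. A selection at an inner node consists of one of its transversals, together with a selection at each member of that transversal. The *weight* of a selection is the sum of its offsets and its leaf values, and $f_v$ is the largest weight of a selection at $v$. A selection at the root has exactly $q$ leaves and fewer than $q$ transversals. Thus the gradient of $f$ has norm $\sqrt q$ wherever it exists.

Now put

$$L_i=2\cdot160^i,\qquad\omega_i=2L_{i-1}=L_i/80.$$

Let the $g_\ell$ be standard normal. For a transversal $J$ of a node of height $i$, let $\xi_J$ be distributed as $\omega_i\gamma$. All these variables are independent. The offsets will be fixed later and become part of $\bar A$.

The point of the first lemma is that the scale $L_i$ does not depend on $k$.

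**Lemma 2.1 (Small fluctuations)** *There are constants $\mu_0,\dots,\mu_h$ such that $\mathbb E\exp(|f_v-\mu_i|/L_i)\le2$ for every node $v$ of height $i$.*

*Proof* For $i=0$ take $\mu_0=0$, since $\mathbb Ee^{|g_\ell|/2}<1.6$.

Let $v$ have height $i\ge1$, and write $\omega=\omega_i$. The values $f_j$ of its children are independent and identically distributed. By induction, $\mathbb Ee^{\pm2(f_j-\mu_{i-1})/\omega}\le2$. Define $\nu$ by $e^{\nu/\omega}=\mathbb Ee^{f_j/\omega}$. Jensen's inequality gives $2^{-1/2}\le e^{(\nu-\mu_{i-1})/\omega}\le2^{1/2}$. Therefore the variables $W_j=e^{(f_j-\nu)/\omega}$ satisfy

$$\mathbb EW_j=1,\qquad\mathbb EW_j^2\le4,\qquad\mathbb EW_j^{-2}\le4.$$

Let $Z_1,\dots,Z_k$ be the averages of the $W_j$ over the $k$ groups, and let $H=\sum_a\ln Z_a$. Condition on the values of the children and apply (G1). The sum over the transversals factors over the groups, so $f_v$ has the law of

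$$\mu_i+\omega(H+\gamma),\qquad\text{where }\mu_i=k(\nu+\omega\ln k)$$

and $\gamma$ is independent of $H$.

Clearly $\mathbb Ee^H=1$. To bound $\mathbb Ee^{-H}$, write $Z=(W_1+\dots+W_k)/k$ for one of the averages. Let $Z'$ be obtained from $Z$ by replacing $W_1$ with $1$. By symmetry, and since $Z'$ is independent of $W_1$,

$$\mathbb E\frac1Z-1=\mathbb E\frac{1-W_1}{Z}=\mathbb E\Big[(1-W_1)\Big(\frac1Z-\frac1{Z'}\Big)\Big]=\frac1k\,\mathbb E\frac{(1-W_1)^2}{ZZ'}.$$

Both $Z$ and $Z'$ are at least $\overline W/2$, where $\overline W$ is the average of $W_2,\dots,W_k$. By convexity, $\mathbb E\overline W^{-2}\le4$. The last expression is therefore at most $(4/k)\cdot3\cdot4=48/k$, and so $\mathbb Ee^{-H}\le e^{48}$.

It follows that $\mathbb Ee^{|H|}\le e^{49}$, and (G3) gives $\mathbb Ee^{|H+\gamma|/2}\le e^{26}$. By Jensen's inequality, $\mathbb Ee^{|H+\gamma|/80}\le e^{26/40}<2$. Since $80\omega=L_i$, the induction is complete. □

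A large gradient alone does not put a point close to a sublevel set, because many selections may be nearly optimal. The second lemma deals with this.

**Lemma 2.2 (A short descent step)** *For every $D>0$ there is a vector $u\ge0$, depending on $g$ and $\xi$, such that*

$$f(g-u)\le f(g)-D\qquad\text{and}\qquad\mathbb E\|u\|^2\le\frac{D^2}{q}\exp(160D/L_h).$$

*Proof* Let $D_i=Dk^{i-h}$. Call a transversal $J$ of a node $v$ of height $i$ *competitive* if $\xi_J+\sum_{j\in J}f_j>f_v-D_i$. Mark the root, and recursively mark all members of the competitive transversals of marked nodes. Put $u_\ell=D_0=D/q$ at the marked leaves and $u_\ell=0$ at the others.

By induction on $i$, each marked node $v$ of height $i$ satisfies $f_v(g-u)\le f_v(g)-D_i$. Indeed, the value of a competitive transversal drops by at least $kD_{i-1}=D_i$. The other transversals already have value at most $f_v(g)-D_i$, and their values do not increase. This proves the first claim.

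It remains to count the marked leaves. Fix a leaf $\ell=v_0$ with ancestors $v_1,\dots,v_h$. Splitting the transversals of $v_i$ according to whether they contain $v_{i-1}$, we get

$$f_{v_i}=\max\{f_{v_{i-1}}+U_i,\ V_i\},$$

where

$$U_i=\max_{J\ni v_{i-1}}\Big(\xi_J+\sum_{j\in J\setminus\{v_{i-1}\}}f_j\Big),\qquad V_i=\max_{J\not\ni v_{i-1}}\Big(\xi_J+\sum_{j\in J}f_j\Big).$$

Condition on all variables except the offsets of the transversals that contain one of $v_0,\dots,v_{h-1}$. Then $g_\ell$ and the $V_i$ are fixed. The $U_i$ are independent, and by (G1) each $U_i$ is distributed as a constant plus $\omega_i\gamma$.

For $w\in\mathbb R^h$ put $\phi_0(w)=g_\ell$ and $\phi_i(w)=\max\{\phi_{i-1}(w)+w_i,V_i\}$, and let

$$B=\{w:\ \phi_{i-1}(w)+w_i>V_i\text{ for }i=1,\dots,h\}.$$

We say that $\ell$ *wins* if $U\in B$. A winning leaf belongs to every selection of maximum weight at the root, so at most $q$ leaves win.

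If $\ell$ is marked, then $\phi_{i-1}(U)+U_i>V_i-D_i$ for all $i$. Since the $\phi_i$ are nondecreasing, this implies $U+(D_1,\dots,D_h)\in B$. Applying (G2) and then removing the conditioning, we obtain

$$\Pr(\ell\text{ is marked})\le\exp\Big(\sum_{i=1}^h\frac{D_i}{\omega_i}\Big)\Pr(\ell\text{ wins}).$$

As $k\ge320$, we have

$$\sum_{i=1}^h\frac{D_i}{\omega_i}=\frac{80D}{L_h}\sum_{i=1}^h\Big(\frac{160}{k}\Big)^{h-i}\le\frac{160D}{L_h}.$$

Hence the expected number of marked leaves is at most $q\exp(160D/L_h)$. Each of them contributes $D^2/q^2$ to $\|u\|^2$. □

### 2.2 The linear system

We now write the inequality $f(g)\le t$ as the alternative system of a linear problem. The vector $g$ will be part of the noise. The rest of the noise is made harmless by scaling.

*Proof of Theorem 2.2* By scaling we may assume $\sigma=1$, so that $\rho=r$.

*Step 1: parameters.* Let $k=\lfloor\sqrt{\ln n}\rfloor$, and let $h$ be the largest integer with $k^{2h+k}\le n$. Then $h=(1+o(1))\ln n/\ln\ln n$ and $nk^{-k-2}<q^2\le n$. Put

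$$\Lambda=\sqrt h\,L_h,\qquad\Delta=200^h/\sqrt q.$$

We have $\ln200<6$ and $k\ln k=o(\ln n/\ln\ln n)$. So for all large $n$ we have $k\ge320$ and

$$2q\le n,\qquad1\le\Lambda\le n,\qquad n^{-1/2}\le\Delta\le1,\qquad\frac1{4\Delta}\ge\psi(n).\tag{2.3}$$

The total number of leaves and transversals is

$$n'=k^{2h}+k^k\,\frac{k^{2h}-1}{k^2-1}<n.$$

Index the $n$ columns of the matrix by the leaves, the transversals and $n-n'$ spare indices. Index the rows by the nodes of the tree, so that $m\le n'$. Let $b=e_o$ and $g_\ell=G_{o\ell}$. Finally, put

$$N=\lfloor2\Delta r\rfloor+1,\qquad R=n^6N.$$

Then $N\le3r$, $N/(2\Delta)>r$ and $1/N\ge\min\{1,\psi(n)/r\}$.

*Step 2: fixing the offsets and the level.* Take $u$ from Lemma 2.2 with $D=4\Lambda$. Let $\mathcal E$ be the event that

$$|f(g)-\mu_h|\le\Lambda,\qquad\|u\|\le\Delta,\qquad\max_{i,j}|G_{ij}|\le n,\qquad\max_J|\xi_J|\le n.$$

By the two lemmas, (G3), Markov's inequality and the normal tail bound, $\mathcal E$ fails with probability at most

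$$\delta_n:=2e^{-\sqrt h}+64h\,e^{640\sqrt h}(4/5)^{2h}+2n^2e^{-n^2/2}+3ne^{-n/L_h}.$$

This tends to $0$, because $h\to\infty$ and $L_h=n^{o(1)}$.

Divide $[\mu_h-\Lambda,\mu_h+\Lambda]$ into $N$ intervals of equal length. For one of them, which we write as $[t+\Lambda/N,\ t+3\Lambda/N]$, the event

$$\mathcal E'=\mathcal E\cap\{\Lambda/N\le f(g)-t\le3\Lambda/N\}$$

has probability at least $(1-\delta_n)/N$. By Fubini's theorem we can fix the offsets so that this remains true for the probability over $G$ alone. Since $\mathcal E'$ is then nonempty, we have $|\xi_J|\le n$ and $|t|\le2qn+3\Lambda\le n^2$ for large $n$.

Convexity gives $f(g-u/N)\le f(g)-4\Lambda/N$. Therefore, on $\mathcal E'$,

$$f(g)\ge t+1/N\qquad\text{and}\qquad f(g-u/N)\le t-1/N.\tag{2.4}$$

It now suffices to define $\bar A$ so that $N/(2\Delta)\le\alpha_x<\infty$ on $\mathcal E'$.

*Step 3: the matrix.* For $y\in\mathbb R^m$ write $z_o=ty_o$, and $z_v=Ry_v$ for $v\ne o$. Define $\bar A$ by

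$$\begin{aligned}
(\bar A^Ty)_\ell&=-z_\ell&&\text{for a leaf }\ell,\\
(\bar A^Ty)_J&=R\Big(\xi_Jy_o+\sum_{j\in J}z_j-z_v\Big)&&\text{for a transversal }J\text{ of }v,\\
(\bar A^Ty)_i&=-Ry_o&&\text{for a spare index }i.
\end{aligned}$$

Its entries have absolute value at most $R^2\le n^{13}r^2$.

From now on assume that $\mathcal E'$ holds. Consider any $y$ with $b^Ty=y_o=1$, and put $M=\max_{v\ne o}|z_v|$. The rows of $G$ other than row $o$ contribute at most $n^2M/R$ in absolute value to each coordinate of $A^Ty$. Thus

$$\begin{aligned}
(A^Ty)_\ell&=g_\ell-z_\ell+\epsilon_\ell,\\
(A^Ty)_J/R&=\xi_J+\sum_{j\in J}z_j-z_v+\epsilon_J,\\
(A^Ty)_i/R&=-1+\epsilon_i,
\end{aligned}\tag{2.5}$$

where each error term has absolute value at most $\eta=n^2(1+M)/R$.

*Step 4: the problem is feasible.* Otherwise the linear Farkas lemma gives $y$ with $y_o=1$ and $A^Ty\le0$. By (2.5),

$$z_\ell\ge g_\ell-\eta,\qquad z_v\ge\xi_J+\sum_{j\in J}z_j-\eta$$

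for every leaf $\ell$ and every transversal $J$ of a node $v$. A selection involves at most $2q\le n$ of these inequalities. Adding them over a selection of maximum weight at $v$ gives

$$z_v\ge f_v(g)-n\eta\ge-n(n+\eta).\tag{2.6}$$

Every node $v\neq o$ also occurs in some selection at the root. Adding the inequalities of that selection, except those of its part at $v$, gives $t\ge z_v-n(n+\eta)$.

These two bounds show that $M\le2n^2+n\eta$. Since $n\eta\le(1+M)/2$, we get $1+M\le5n^2$, and hence $\eta\le5/(n^2N)$. Now (2.6) at the root yields $f(g)-t\le5/(nN)$, which contradicts (2.4).

*Step 5: all solutions are large.* Evaluate the recursion of Definition 2.1 at $g-u/N$, with every offset increased by $1/(nN)$. For $v\ne o$, let $z_v$ be the resulting value at $v$. Together with $y_o=1$, this defines $y$.

By (2.4), the resulting value at the root is at most $t-1/N+q/(nN)\le t=z_o$. Hence every transversal $J$ of every inner node $v$, including the root, satisfies

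$$\xi_J+\sum_{j\in J}z_j-z_v\le-\frac1{nN}.$$

Moreover $M\le2q(n+1)$, so again $\eta\le5/(n^2N)$. By (2.5), the coordinates of $A^Ty$ at the transversals and at the spare indices are nonpositive. At a leaf we have $(A^Ty)_\ell=u_\ell/N+\epsilon_\ell$. The positive part of $A^Ty$ therefore satisfies

$$\|(A^Ty)_+\|\le\frac{\Delta+5n^{-3/2}}N\le\frac{2\Delta}N.$$

By (1.1) we conclude that $\alpha_x\ge N/(2\Delta)>r$. □

The example carries over to the other standard cones. For symmetric matrices we use coordinates that are orthonormal for the Frobenius norm.

**Corollary 2.1** *Let $\mathcal K$ be the cone of positive semidefinite matrices of order $n$, or a product of $n$ second order cones, where $n\ge n_0$. For every $\sigma>0$ and $r=\sigma\rho\ge1$ there are a matrix $\bar A$ and a unit vector $b$ for which* (2.2) *holds with $2\delta_n$ in place of $\delta_n$.*

*Proof* In both cases there are orthonormal coordinates $(x,x')$, with $x\in\mathbb R^n$, such that $(x,0)\in\mathcal K$ exactly when $x\ge0$, and $(x,0)\in\operatorname{int}\mathcal K$ when $x>0$. Let $\sigma=1$, take the system of Theorem 2.2, and add the equations $Sx'=0$ for a large number $S$. The perturbed system can be written as

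$$Ax+G_{12}x'=b,\qquad x'+(G_{21}x+G_{22}x')/S=0.\tag{2.7}$$

Fix an outcome for which the linear problem has $\rho<\alpha_x<\infty$. Almost surely $A$ has full row rank and $b$ is not in the span of any $m-1$ of its columns. Then $b$ is interior to $A\mathbb R^n_+$, so $Ax=b$ has a solution $x>0$.

The limit of (2.7) as $S\to\infty$ thus has full row rank and a solution in $\operatorname{int}\mathcal K$. Hence (2.7) has a solution in $\mathcal K$ for all large $S$. If it had such solutions of norm at most $\rho$ for arbitrarily large $S$, a limit point would contradict $\alpha_x>\rho$. Fatou's lemma now gives the claim for a sufficiently large $S$. □

### 2.3 The geometry of the example

The construction also shows that having few vertices, unlike having few facets, does almost nothing to limit Gaussian surface area.

**Theorem 2.3 (Polytopes with few vertices)** *A full-dimensional polytope with at most $n$ vertices has Gaussian surface area at most $4n^{1/4}$. For all large $n$, there is such a polytope with Gaussian surface area at least $\psi(n)$.*

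*Proof* The dimension is less than $n$, so the upper bound follows from Theorem 1.2.

For the lower bound, use the parameters of Step 1. By Lemma 2.1, $\Pr(|f-\mu_h|<2L_h)\ge1-2e^{-2}>1/2$. Fix offsets for which this probability, taken over $g$, exceeds $1/2$. Let $F(g,g')$ be the value of $f$ with offsets $\xi_J+g'_J/S$. For large $S$ and a standard normal vector $(g,g')\in\mathbb R^{n'}$, we still have $\Pr(|F-\mu_h|<2L_h)>1/2$.

The function $F$ is convex, piecewise linear and unbounded below, and $\|\nabla F\|\ge\sqrt q$ almost everywhere. By the coarea formula,

$$\int_{\mu_h-2L_h}^{\mu_h+2L_h}\operatorname{GSA}(\{F\le t\})\,dt\ge\frac{\sqrt q}2.$$

So for large $n$, some sublevel set $Q=\{F\le t\}$ has $\operatorname{GSA}(Q)\ge\sqrt q/(8L_h)\ge1/\Delta\ge4\psi(n)$.

A point $(g,g')$ lies in $Q$ exactly when there are numbers $z_v$, with $z_o=t$, such that

$$g_\ell\le z_\ell,\qquad g'_J\le S\Big(z_v-\sum_{j\in J}z_j-\xi_J\Big)$$

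for every leaf $\ell$ and every transversal $J$ of a node $v$. Thus $Q$ is a translate of $V-\mathbb R^{n'}_+$ for a linear subspace $V$. Its orthogonal projection $Q_0$ onto $V^\perp$ is full-dimensional in $V^\perp$ and has the same Gaussian surface area. It has the form $Q_0=w_0+\operatorname{cone}\{w_1,\dots,w_{n'}\}$.

The polytopes $P_T=\operatorname{conv}\{w_0,w_0+Tw_1,\dots,w_0+Tw_{n'}\}$ have at most $n$ vertices, and they increase to $Q_0$ as $T\to\infty$. Since $\partial P_T\supset P_T\cap\partial Q_0$, monotone convergence gives $\operatorname{GSA}(P_T)\ge\psi(n)$ for large $T$. □

## 3 Thresholds for self-dual models

So far we have allowed all approximate certificates. We now turn to the ones that the stopping criterion of [9] finds.

### 3.1 The model and the criterion

We use the homogeneous self-dual model of Ye, Todd and Mizuno [14], started from $\bar x\in\operatorname{int}\mathcal K$, $\bar s\in\operatorname{int}\mathcal K^*$ and $\bar y=0$. With $\bar b=b-A\bar x$, $\bar c=c-\bar s$ and $\bar z=c^T\bar x+1$, its equations are

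$$\begin{aligned}
Ax&=\tau b-\theta\bar b,&A^Ty+s&=\tau c-\theta\bar c,\\
\kappa&=b^Ty-c^Tx+\theta\bar z,\qquad&\bar b^Ty-\bar c^Tx+\tau\bar z&=\bar x^T\bar s+1.
\end{aligned}\tag{HSD}$$

An *iterate* is a solution with $x\in\mathcal K$, $s\in\mathcal K^*$ and $\tau,\kappa,\theta>0$. A *run* is an infinite sequence of iterates with $\theta\to0$ and $\tau\kappa\ge(1-\beta)\theta$, for a fixed $\beta<1$. We disregard other stopping rules that might end a run earlier. The criterion of [9] for primal infeasibility is

$$b^Ty\ge\rho\,(\tau\|c\|+\theta\|\bar c\|).\tag{R3a}$$

Its right-hand side is positive, since $c-\bar c=\bar s\ne0$. If it holds, then $y/b^Ty$ and $u=(\tau c-\theta\bar c)/b^Ty$ form a pair as in Theorem 1.1 with $\|u\|\le1/\rho$, and so $\alpha_x\ge\rho$.

### 3.2 A fixed objective

The vector $u$ above always lies in the span of $c$ and $\bar c$. If these vectors are chosen independently of the noise, the dimension drops out.

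**Theorem 3.1 (Threshold for a fixed objective)** *Let $\mathcal K$ be any cone as in Section 1, let $c$ and $\bar s$ be fixed, and let $A$ follow* (1.2). *The probability that* (P) *is feasible and some iterate satisfies* (R3a) *is at most $\sqrt{2/\pi}\,/r$.*

*Proof* Use the normalization and the notation from the proof of Theorem 2.1. Let $v_1=c/(r\|c\|)$ and $v_2=-\bar c/(r\|\bar c\|)$, taking $v_i=0$ if its numerator is zero. If (R3a) holds, then the normalized problem has a pair $(y,u)$ as in Theorem 1.1 with $u$ in the sum of segments $[0,v_1]+[0,v_2]$.

For $x\in C$ we have $a^Tx=y^TAx\le u^Tx$, so $a-u\in C^\circ$. By (2.1), feasibility means that $a\notin C^\circ$. Therefore

$$a\in\big(C^\circ+[0,v_1]+[0,v_2]\big)\setminus C^\circ.$$

If $Q$ is closed and convex, then $(Q+[0,v])\setminus Q$ meets each line parallel to $v$ in an interval of length at most $\|v\|$. So $a$ lies in this set with probability at most $\|v\|/\sqrt{2\pi}$. Condition on $C$, and apply this first to $Q=C^\circ$, $v=v_1$ and then to $Q=C^\circ+[0,v_1]$, $v=v_2$. □

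### 3.3 Arbitrary objectives

For a suitable objective, the criterion is as strong as the approximate Farkas theorem itself.

**Lemma 3.1 (Activation of the criterion)** *Let $\mathcal K=\mathbb R^n_+$ and $\rho<\alpha_x<\infty$. Let $x^*$ be the feasible solution of smallest norm, and let $c=x^*/\|x^*\|$. Then in every run all but finitely many iterates satisfy* (R3a).

*Proof* Since $x^*$ is the projection of the origin onto the feasible set, it is optimal for (P), with value $\alpha_x$. By linear duality there are $y^*$ and $s^*\ge0$ with $A^Ty^*+s^*=c$ and $b^Ty^*=\alpha_x$. The first three equations of (HSD) give the standard identity

$$s^Tx^*+x^Ts^*+\kappa=\theta\Omega,\qquad\text{where }\Omega=1+\bar s^Tx^*+\bar x^Ts^*.$$

All terms on the left are nonnegative. Thus $\kappa\le\theta\Omega$, and so $\tau\ge(1-\beta)/\Omega$. Also,

$$b^Ty=\tau\alpha_x-\theta\bar c^Tx^*-s^Tx^*\ge\tau\alpha_x-\theta(\bar c^Tx^*+\Omega).$$

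The left-hand side of (R3a) therefore exceeds the right-hand side by at least $(1-\beta)(\alpha_x-\rho)/\Omega-O(\theta)$. This is positive for small $\theta$. □

Take $m=n=1$, $\bar A=0$ and $b=c=1$. The lemma applies whenever $0<A<1/\rho$, which has probability $(1+o(1))/(\sqrt{2\pi}\,r)$ as $r\to\infty$. So the constant in Theorem 3.1 cannot be improved by more than a factor of two.

**Theorem 3.2 (Threshold for all objectives)** *In model* (1.2), *for any cone as in Section 1, the probability that* (P) *is feasible and* (R3a) *holds for some objective, starting point and iterate is at most $4n^{1/4}/r$.*

*For the linear systems of Theorem 2.2, the following holds with probability at least $(1-\delta_n)\min\{1,\psi(n)/r\}$. There is an objective, depending on $A$, for which* (P) *has an optimal solution and yet every run activates* (R3a).

*Proof* Rule (R3a) implies $\alpha_x\ge\rho$, so the first statement follows from Theorem 2.1. The second follows from Theorem 2.2 and Lemma 3.1. □

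## 4 Summary and future work

Suppose that in model (1.2) a wrong verdict of primal infeasibility may occur with probability at most $\delta\le1/2$. For rule (R3a) with a fixed objective and starting point, and with $\bar y=0$, it suffices to take

$$\rho=\sqrt{2/\pi}\;\frac{\|b\|}{\sigma\delta}.$$

To cover all objectives, or all approximate certificates, it suffices to take

$$\rho=4n^{1/4}\,\frac{\|b\|}{\sigma\delta}.$$

The exponent $1/4$ cannot be lowered, even for linear optimization. Several questions remain.

### 4.1 Is the remaining factor necessary?

Our lower bound loses a constant at each level of the tree, and $n^{O(1/\log\log n)}$ in total. It is an asymptotic statement with a very large $n_0$, and it gives no numerical information at practical sizes. We do not know whether the orthant attains $n^{1/4}$ up to a constant factor.

### 4.2 Semidefinite problems

For matrices of order $n$, Corollary 2.1 and Theorem 2.1 place the dimension factor between $n^{1/4-o(1)}$ and $O(n^{1/2})$. The correct exponent is open. Our sets are projections of polyhedra with few facets, so they do not settle the question of [1] about spectrahedra described without auxiliary variables.

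### 4.3 Other criteria and other perturbations

We have not treated the criteria of [9] for dual infeasibility and for large optimal solutions. It would also be useful to have thresholds for perturbations that preserve sparsity, where the rotation used in Theorems 2.1 and 3.1 is not available.
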